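# Never Worse Than the LLM: Contextual Bandits with Sampled Candidate Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit can supervise a large language model (LLM) by clipping its scores to confidence intervals. Such a rule does not overrule exact scores, so it must learn largely from whatever the LLM picks. We ask how much can be learned this way when the $K$ candidates are sampled from an arbitrary catalogue. Call a learner *safe* if its expected total reward is never more than 1 below the LLM's. For every convex symmetric reward class with a neutral item, we show that the minimax regret of safe learners is, up to logarithms,

$$\sup_{\gamma}\ \gamma T\,\min\Big\{1,\frac{\mathrm{fat}(\gamma)}{\gamma^2T}\Big\}^{1/K},$$

where $\mathrm{fat}$ is the fat-shattering dimension. If $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, the rate is $T^{1-1/\max\{K,p+2\}}$, so safety is free exactly when $K\le p+2$. For $d$-dimensional linear rewards the rate is $\sqrt{dT}$ with two candidates, $d^{1/6}T^{2/3}$ with three, and $T^{1-1/K}$ with four or more. Clipping has regret $\tilde\Theta(d^{2/K}T^{1-1/K})$, so its exponent is optimal but its dependence on the dimension is not.

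## 1 Introduction

A platform with an LLM recommender may want a bandit that corrects the LLM when it is wrong and costs nothing when it is right. Anonymous (n.d.) propose LLM–MAB for this purpose. It clips each LLM score to a linear-bandit confidence interval and plays the largest result. Their Theorem 1 states a regret bound of order $\min\{\Delta T,d\sqrt T\}$ after a warm-up, where $\Delta$ is the unknown error of the scores.

However, an item that the LLM underrates may never be played, and then its interval never shrinks. With fixed arms, every learner that loses almost nothing to a deterministic adviser can have linear regret (Lattimore, 2015). Recommendation has a feature that this argument omits, because candidate lists are commonly filled by sampling from a catalogue. Occasionally every candidate is one that the LLM underrates, and it has to pick one of them.

We determine how much this involuntary exploration is worth. We make no diversity, density or margin assumption on the catalogue, and the LLM may be adversarial. Our contributions are:

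- We give a safe learner for an arbitrary reward class, with regret controlled by the fat-shattering dimension (Theorem 1).
- We prove a matching lower bound for every convex symmetric class with a neutral item (Theorem 2). This identifies the list length beyond which safety has a price.
- We find the worst-case regret of clipping (Theorem 3). We also show that, for $K\ge3$, no learner has the guarantee stated for LLM–MAB.
- For linear rewards in fixed dimension, we find the whole trade-off between the permitted loss $A$ to the LLM and the regret $R$. It is $A^{K-2}R^K=\tilde\Theta(T^{K-1})$ (Theorem 4).

**Paper Outline:** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the learner and the main theorems, and Section 5 draws their consequences. Section 6 concludes. The appendix contains a case study and the proofs.

## 2 Related Work

### 2.1 Contextual Bandits

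With full information, constant loss to one comparator is compatible with $\tilde O(\sqrt T)$ regret (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011). With bandit feedback, the product of the two quantities must be of order at least $T$ (Lattimore, 2015; Cutkosky et al., 2022). Conservative bandits avoid this by permitting the loss of a fixed fraction of the baseline's reward (Kazerouni et al., 2017). The closest positive result is that of Müller et al. (2025). They obtain loss 1 and regret $\tilde O(\sqrt T/\delta)$ if the comparator plays every arm with probability at least $\delta$. Our comparator may be deterministic.

Random contexts are known to help greedy linear learners under diversity or anti-concentration conditions (Kannan et al., 2018; Bastani et al., 2021; Kim & Oh, 2024). Oh et al. (2021) exploit i.i.d. arms together with a symmetry condition. Slivkins et al. (2025) characterize when greedy play has sublinear regret for finite classes. With fixed arms, Banihashem et al. (2023) show that indices lying inside confidence intervals can fail. Our results give minimax rates, need no such conditions on the sampling distribution, and cover nonparametric classes.

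We borrow several techniques:

- The estimator uses defensive forecasting (Vovk et al., 2005).
- Its experts follow Ben-David et al. (2009), Lazaric & Munos (2009) and Rakhlin et al. (2015).
- The growing override probability follows Even-Dar et al. (2008) and Kapralov & Panigrahy (2011).
- The lower bound uses moment matching, as in Lepski et al. (1999) and Juditsky & Nemirovski (2002).

### 2.2 LLM-Based Bandits

LLMs have been used to initialize bandits (Alamdari et al., 2024), as policies in model selection (Chen et al., 2024), and to supply pseudo-observations (Pershin et al., 2026). Wei et al. (2020) study general reward predictors and show that not knowing their error has a cost. To our knowledge, the effect of sampling the candidate list on this cost has not been studied.

## 3 Preliminaries

**Notations.** The letters $c,C$ denote universal positive constants. The symbols $\tilde O,\tilde\Theta$ hide such constants and fixed powers of $\log(KT)$. Throughout, $K\ge2$ and $T\ge4$.

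**Problem Formulation.** Let $\mathcal X$ be a countable set of user–item contexts, called items. In geometric examples it is a dense subset containing the points we name. Round $t\le T$ proceeds as follows.

1. The environment chooses a distribution $P_t$ on $\mathcal X$, which represents the current user's catalogue. It may depend on the past and is hidden from the learner.
2. Candidates $x_{t,1},\dots,x_{t,K}$ are drawn i.i.d. from $P_t$.
3. The LLM scores them arbitrarily. Its pick $\ell_t$ is a top-scored candidate.
4. The learner sees the list, the scores and the pick. It plays a candidate $x_t$ and receives $r_t\in[-1,1]$ with conditional mean $f^*(x_t)$.

An instance is *stationary* if each $P_t$ is drawn afresh from one fixed unknown law. The regret and the loss to the LLM are

$$R=\mathbb E\sum_t\big(\max_i f^*(x_{t,i})-f^*(x_t)\big),\qquad \Lambda=\mathbb E\sum_t\big(f^*(\ell_t)-f^*(x_t)\big).$$

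A learner is *$A$-safe* if $\Lambda\le A$ on every instance under consideration, and *safe* if it is 1-safe.

Suppose the scores have bias at most $b$ and $\sigma$-subgaussian noise, as assumed for LLM–MAB. Then the LLM's expected regret per round is at most $2\Delta$, where $\Delta=b+\sigma\sqrt{2\log K}$. A safe learner therefore has $R\le2\Delta T+1$ without knowing $\Delta$.

**Reward Model.** The function $f^*$ belongs to a known class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Items $z_1,\dots,z_n$ are *$\gamma$-shattered* if there are reals $s_k$ such that, for each $\xi\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\xi_k(f(z_k)-s_k)\ge\gamma$ for all $k$. The largest such $n$ is $\mathrm{fat}(\gamma)$. Allowing $(z_k,s_k)$ to depend on $\xi_1,\dots,\xi_{k-1}$ defines the sequential dimension $\mathrm{sfat}(\gamma)$.

For either dimension $D$, replaced by 1 in our bounds wherever it is 0, put

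$$\Phi_K(D)=\sup_{0<\gamma\le1/2}\gamma T\,\min\Big\{1,\frac{D(\gamma)}{\gamma^2T}\Big\}^{1/K}.$$

## 4 Methodology

The learner has two components. Algorithm 1 estimates rewards from whichever items are played. Algorithm 2 decides when to act on these estimates.

### 4.1 Multiscale Reward Estimation

If an estimate is wrong on a fraction $\varepsilon$ of the catalogue, the LLM can avoid those items except with probability $\varepsilon^K$. Large errors on rare items are therefore costly, and a bound on total squared error is too coarse. We instead bound the number of errors of every size at once.

An *expert* $h$ is a rule that, before each round, maps past observations to a function $h_t:\mathcal X\to[-1,1]$. Let $J=\lceil\log_2T\rceil+2$ and $\alpha_j=2^{-j}$ for $2\le j\le J$. Lemma 1 constructs a finite family $\mathcal H_j$ of experts for accuracy $\alpha_j$. If $D(\alpha_j/32)>T$, we leave $\mathcal H_j$ empty.

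An expert in $\mathcal H_j$ whose prediction exceeds the estimate by $u$ places the bet

$$\psi_j(u)=\tfrac18\,\mathrm{sign}(u)\,\mathrm{clip}\big(|u|-2\alpha_j;\,0,\alpha_j\big).$$

The estimate is chosen so that the bets cancel.

> **Algorithm 1: Multiscale estimator**
>
> **Initialize** $\omega_1(h)=1/(J|\mathcal H_j|)$ for $h\in\mathcal H_j$. **For** $t=1,\dots,T$:
>
> 1. Define $\hat f_t(x)$ as the smallest $m\in[-1,1]$ with $\sum_j\sum_{h\in\mathcal H_j}\omega_t(h)\,\psi_j(h_t(x)-m)=0$.
> 2. After observing $(x_t,r_t)$, set, for $h\in\mathcal H_j$,
> $$\omega_{t+1}(h)=\omega_t(h)\big[1+\psi_j\big(h_t(x_t)-\hat f_t(x_t)\big)\big(r_t-\hat f_t(x_t)\big)\big].$$

The root exists because the sum is continuous in $m$, nonnegative at $-1$ and nonpositive at $1$.

### 4.2 Integration with the LLM

The estimator provides no confidence intervals, so individual overrides cannot be certified. We start with a tiny override probability and raise it as estimated gains accumulate. Earlier gains then pay for later mistakes.

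> **Algorithm 2: Gradual override**
>
> **Input:** $W\ge1$. Set $S_0=0$. **For** $t=1,\dots,T$:
>
> 1. Let $\hat x_t$ maximize $\hat f_t$ over the candidates.
> 2. Set $G_t=\hat f_t(\hat x_t)-\hat f_t(\ell_t)$, $S_t=S_{t-1}+G_t$ and $q_t=\min\{1,e^{S_t/W}/(2W)\}$.
> 3. Play $\hat x_t$ with probability $q_t$ and $\ell_t$ otherwise. Update Algorithm 1.

### 4.3 Theoretical Analysis

The lower bound uses the following assumption. The upper bound does not need it.

**Assumption 1 (Regular class).** $\mathcal F$ is convex and $\mathcal F=-\mathcal F$. There is a *neutral item* $z_0$ with $f(z_0)=0$ for all $f\in\mathcal F$. As a normalization, $|f(x)|\ge1/2$ for some $f$ and $x$.

**Theorem 1 (Regret bound for Algorithm 2).** *For every class $\mathcal F$, the experts and $W$ can be chosen so that Algorithm 2 is safe and $R=\tilde O(\Phi_K(\mathrm{sfat}))$. On stationary instances the same holds with $\mathrm{fat}$ in place of $\mathrm{sfat}$.*

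**Theorem 2 (Lower bound).** *Under Assumption 1, let $A\ge1$, let $0<\gamma\le\min\{1/2,1/A\}$, and let $1\le L\le\mathrm{fat}(\gamma)$ be an integer. Suppose a learner has $R\le A$ on all stationary instances in which $\ell_t$ is always optimal. Then on some stationary instance*

$$R\ \ge\ \frac{c\,\gamma T}{\log^4(2L)}\min\Big\{1,\frac{L}{\gamma^2T}\Big\}^{1/K}-8A .$$

*For $L=1$, it suffices that $R\le A$ whenever the scores equal the mean rewards.*

**Corollary 1 (Minimax regret).** *Under Assumption 1 and for $T\ge C$, the minimax regret of safe learners on stationary instances is $\tilde\Theta(\Phi_K(\mathrm{fat}))$. For fixed $K$, the minimax regret without the safety requirement is $\tilde\Theta(\Phi_2(\mathrm{fat}))$.*

The proofs are in Appendix B. We make three observations. First, the whole effect of safety is to replace the exponent $1/2$ by $1/K$. With two candidates it is free for every regular class. Second, Algorithm 2 needs only the name of the LLM's pick, while the lower bound also covers learners that read all the scores. Third, the lower bound holds even if safety is required only toward LLMs that always pick correctly.

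## 5 Consequences

We use these results to answer three questions:

- **RQ1:** For which list lengths is safety free?
- **RQ2:** What does clipping achieve?
- **RQ3:** What does a larger permitted loss buy?

### 5.1 The Critical List Length (RQ1)

If $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, the expression inside $\Phi_K$ has order

$$\min\big\{\gamma T,\ T^{1-1/K}\gamma^{1-(p+2)/K}\big\}.$$

It peaks at $\gamma\asymp T^{-1/(p+2)}$ if $K\le p+2$, and at constant $\gamma$ otherwise. So safety is free, up to logarithms, exactly when $K\le p+2$.

The table gives minimax rates up to logarithms, for fixed $K$ and $p$. Linear rewards are $\theta^\top x$ with $\|\theta\|_2,\|x\|_2\le1$. The Lipschitz class consists of the functions that are 1-Lipschitz in $\ell_\infty$ and vanish at the origin.

| Reward class | Any learner | Safe learner |
|---|---|---|
| Linear, $d\le\sqrt T$, $K=2$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
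| Linear, $d\le\sqrt T$, $K=3$ | $\sqrt{dT}$ | $d^{1/6}T^{2/3}$ |
| Linear, $d\le\sqrt T$, $K\ge4$ | $\sqrt{dT}$ | $T^{1-1/K}$ |
| Linear, $d\ge\sqrt T$ | $T^{3/4}$ | $T^{1-1/\max\{K,4\}}$ |
| Lipschitz on $[0,1]^p$ | $T^{1-1/(p+2)}$ | $T^{1-1/\max\{K,p+2\}}$ |

For these classes the two dimensions agree up to logarithms (Appendix B.3), so the rates also hold for adaptively chosen catalogues. With four or more candidates, the embedding dimension disappears from the safe rate.

### 5.2 The Regret of Clipping (RQ2)

For linear rewards, let $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}x_sr_s$. Set

$$\beta=1+\sqrt{d\log(1+T/d)+2\log(4T)},\qquad w_t(x)=\beta\|x\|_{V_t^{-1}}.$$

Write $\mathrm{LCB}_t(x)$ and $\mathrm{UCB}_t(x)$ for $\hat\theta_t^\top x\mp w_t(x)$. The *clipping rule* plays the candidate whose score, clipped to this interval, is largest.

**Theorem 3 (Clipping).** *For $d\ge2$, the worst-case regret of the clipping rule is $\tilde\Theta\big(T\min\{1,d^2/T\}^{1/K}\big)$.*

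Theorem 2 also shows that the bound stated for LLM–MAB is false, and that changing the algorithm cannot rescue it. With no warm-up and failure probabilities $T^{-2}$, that bound gives $R\le1$ under exact scores and $R=\tilde O(\sqrt T)$ on all instances of fixed dimension. Theorem 2 with $L=1$ and $\gamma=1/2$ then forces $R\ge cT^{1-1/K}-8$, a contradiction for $K\ge3$. The instances involved have two items. After rewards are rescaled to $[0,1]$, they are linear with features $e_1,e_2$.

The gap in the original proof is its inequality (7), which omits the confidence width of the optimal arm.

### 5.3 Trading Safety for Regret (RQ3)

**Theorem 4 (Frontier).** *For linear rewards and $1\le A\le\sqrt T$, there is a polynomial-time $A$-safe learner with*

$$R=\tilde O\big((d^2T)^{1-1/K}A^{2/K-1}\big).$$

*For $1\le A\le c\sqrt T$, every $A$-safe learner has $R\ge cT^{1-1/K}A^{2/K-1}$ on some instance.*

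For fixed $d$ the frontier is flat at $K=2$. As $K$ grows, it approaches the fixed-arm trade-off $AR\approx T$.

## 6 Conclusion

Sampling the candidate list lets a bandit correct an arbitrary LLM while losing essentially nothing to it. For regular classes, the optimal rate is determined by the list length and the fat-shattering dimension. Richer classes tolerate longer lists before safety has any cost.

## Limitations

Algorithm 1 enumerates experts and is not efficient in general. Theorem 4 is efficient, but we prove it tight only for fixed $d$. Lists containing deliberately inserted items are outside our model. For $K\ge\log T$ the minimax safe regret is linear, so sampling alone gives no worst-case protection with twenty candidates and a few thousand rounds.

## Ethical Considerations

Safety here concerns expected total reward. It does not protect each individual user.

## References

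Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. Alamdari, Y. Cao, K. Wilson. Jump starting bandits with LLM-generated prior knowledge. arXiv:2406.19317, 2024.

N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

Anonymous. Contextual bandits with LLM-derived priors and adaptive calibration. Manuscript under review, n.d.

K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.

H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

D. Chen, Q. Zhang, Y. Zhu. Efficient sequential decision making with large language models. arXiv:2406.12125, 2024.

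A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.

S.-J. Kim, M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.

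A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

A. Lazaric, R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. *ICML*, 2025.

M. Oh, G. Iyengar, A. Zeevi. Sparsity-agnostic Lasso bandit. *ICML*, 2021.

M. Pershin, I. Golovanov, P. Baltabaev, N. Trankova. Calibration-gated LLM pseudo-observations for online contextual bandits. arXiv:2604.14961, 2026.

A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

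V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

C.-Y. Wei, H. Luo, A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? *COLT*, 2020.

## A Case Study

This informal example explains the lower bound. A catalogue consists of ordinary films and a fraction $\varepsilon$ of documentaries, and the LLM believes that the user dislikes documentaries. A safe learner can hardly afford to test this belief, since the LLM may be right. It gets a free test only when all $K$ candidates are documentaries. For $\varepsilon\approx T^{-1/K}$ this happens about once. If the belief is wrong, it costs about $\varepsilon T=T^{1-1/K}$.

With $L$ types of user, simply repeating the example does not work. The learner could pool weak evidence across types, conclude that the LLM is often wrong, and spend its gains on exploration. We prevent this with two distributions of tastes that share about $\log L$ moments. Under one the LLM is right about every user, and under the other it is wrong about most.

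## B Theoretical Analysis

### B.1 Upper Bound

Fix $\delta=1/(16JT)$. An expert is *$\alpha$-accurate* on a run if $|h_t(x_t)-f^*(x_t)|\le\alpha$ for all $t$. Lemmas 1–3 hold however the played candidates are chosen.

**Lemma 1 (Experts).** *Let $\alpha=\alpha_j$.*

*(a) There is a family of log-size $\tilde O(\mathrm{sfat}(\alpha/4))$ that always contains an $\alpha$-accurate expert.*

*(b) There is a family of log-size $\tilde O(\mathrm{fat}(\alpha/32))$ that contains one with probability at least $1-\delta$ on every stationary instance.*

*Proof.* The *grid* consists of the multiples of $\alpha/2$ in $[-1,1]$. A *correction* $(t,y)$ instructs an expert to predict the grid value $y$ on all items in round $t$. There are at most $(1+T(4/\alpha+1))^M$ lists of at most $M$ corrections.

(a) For $\mathcal G\subseteq\mathcal F$, let $\mathcal G(x,y)=\{f\in\mathcal G:|f(x)-y|\le\alpha/4\}$. Call a grid value $y$ *heavy* at $x$ if $\mathcal G(x,y)$ is nonempty and has the same sequential dimension at scale $\alpha/4$ as $\mathcal G$.

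Two heavy values cannot differ by $\alpha$ or more. Otherwise, joining their shattered trees under the root $x$, with their midpoint as threshold, would give a deeper tree shattered by $\mathcal G$. So heavy values differ by at most $\alpha/2$.

An expert is specified by at most $\mathrm{sfat}(\alpha/4)$ corrections. It starts with $\mathcal G=\mathcal F$. In an uncorrected round it predicts a heavy value, or 0 if there is none. After a correction $(t,y)$ it replaces $\mathcal G$ by $\mathcal G(x_t,y)$.

Given a run, correct exactly those rounds whose error would exceed $\alpha$, using a grid value nearest to $f^*(x_t)$. This keeps $f^*$ in $\mathcal G$. The value used is more than $3\alpha/4$ from the uncorrected prediction, so it is not heavy and the dimension drops. Hence $\mathrm{sfat}(\alpha/4)$ corrections suffice.

(b) Alon et al. (1997) show that, on any $n$ points and for $\epsilon\le1$, the class has a sup-norm $\epsilon$-cover of log-size at most $C\,\mathrm{fat}(\epsilon/4)\log^2(2n/\epsilon)$. Let $N$ be the resulting bound on the size for $\epsilon=\alpha/8$ and $2KT$ points.

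For each power of two $n<T$, take a maximal subset of $\mathcal F$ whose members are pairwise more than $\alpha/2$ apart in sup-norm on the first $n$ lists. It has at most $N$ members. One of them, $f_n$, is within $\alpha/2$ of $f^*$ on these lists.

Suppose $f_n$ errs by more than $\alpha$ on more than $M$ of the lists $n+1,\dots,2n$, where the i.i.d. sequence is extended past $T$ if needed. Fix an $\alpha/8$-cover on the set of items in all $2n$ lists. Then some cover element errs by more than $5\alpha/8$ on none of the first $n$ lists and on more than $M$ of the others.

Independently swapping lists $i$ and $n+i$ with probability $1/2$ preserves both their joint law and the cover. For a fixed cover element, the pattern just described has probability at most $2^{-M}$ over the swaps. With $M=\lceil\log_2(NT/\delta)\rceil$, a union bound excludes it for all $n$ with probability at least $1-\delta$.

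An expert is specified by an index in $\{1,\dots,N\}$ for each $n$ and by at most $1+M\lceil\log_2T\rceil$ corrections. In uncorrected rounds $n<t\le2n$ it uses the indexed member of the subset, or 0 if there is none. On the event above, one of these experts is $\alpha$-accurate. ∎

**Lemma 2 (Errors on played items).** *With probability at least $1-\delta$, for every $j$ such that $\mathcal H_j$ contains an $\alpha_j$-accurate expert,*

$$\#\{t:|\hat f_t(x_t)-f^*(x_t)|>4\alpha_j\}\le37\alpha_j^{-2}\log(J|\mathcal H_j|/\delta).$$

*Proof.* Write $m_t=\hat f_t(x_t)$ and $\mu_t=f^*(x_t)$. For $h\in\mathcal H_j$, write $\alpha=\alpha_j$ and $b_t=\psi_j(h_t(x_t)-m_t)$, so that $|b_t|\le\alpha/8$.

The weights stay positive, and the choice of $m_t$ conserves their sum. Hence $\omega_{T+1}(h)\le1$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\sum_tb_t(r_t-m_t)-4\sum_tb_t^2\le\log\frac1{\omega_1(h)}.$$

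By Hoeffding's lemma, $\exp\big(\sum_tb_t(\mu_t-r_t)-\frac12\sum_tb_t^2\big)$ has expectation at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $1/(\delta\omega_1(h))$ for all experts at once. Adding the two inequalities gives

$$\sum_tb_t(\mu_t-m_t)-\tfrac92\sum_tb_t^2\le2\log(J|\mathcal H_j|/\delta).$$

Now let $h$ be $\alpha$-accurate. If $b_t\ne0$ then $|h_t(x_t)-m_t|>2\alpha$, so $b_t(\mu_t-m_t)\ge\alpha|b_t|$. The left side is therefore at least $\frac7{16}\alpha\sum_t|b_t|$. Every round with $|\mu_t-m_t|>4\alpha$ has $|b_t|=\alpha/8$. The claim follows because $256/7<37$. ∎

**Lemma 3 (From played items to all candidates).** *Let $B_t\subseteq\mathcal X$ be determined before list $t$ is drawn. Let $N$ count the rounds with $x_t\in B_t$, and let $N'$ count those with some candidate in $B_t$. With probability at least $1-2\delta$,*

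$$N'\le4T\log T\cdot\min\Big\{1,\frac{N+\log(1/\delta)}T\Big\}^{1/K}.$$

*Proof.* Let $p_t=P_t(B_t)$ and $\lambda=\log(1/\delta)\ge1$. Let $Z_t$ indicate that all candidates lie in $B_t$, and $Y_t$ that at least one does. Their conditional means are $p_t^K$ and at most $Kp_t$. Whoever picks the item, $\sum_tZ_t\le N$.

A Bernoulli variable $Z$ with mean $\pi$ satisfies $\mathbb Ee^{-Z}\le e^{-\pi/2}$ and $\mathbb Ee^{Z}\le e^{2\pi}$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\delta$,

$$\sum_tp_t^K\le2(N+\lambda),\qquad N'\le2K\sum_tp_t+\lambda.$$

Let $\zeta=(N+\lambda)/T$. We may assume $\zeta<1$, since $N'\le T$. Hölder's inequality gives

$$N'\le2KT(2\zeta)^{1/K}+T\zeta\le4KT\zeta^{1/K}.$$

This proves the claim if $K\le\log T$. Otherwise $\zeta^{1/K}\ge T^{-1/K}\ge1/e$, and $N'\le T$ suffices. ∎

Let $E_t=\max_i|\hat f_t(x_{t,i})-f^*(x_{t,i})|$, which is at most 2.

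**Lemma 4 (Gradual override).** *If $\Pr(2\sum_tE_t>W)\le1/(4T)$, then Algorithm 2 has $\Lambda\le1$ and $R\le W(1+\log(2W))+1$.*

*Proof.* Let $q(s)=\min\{1,e^{s/W}/(2W)\}$. This function is nondecreasing and satisfies $q\ge Wq'$ almost everywhere. Since $G_t\ge0$,

$$\sum_tq_tG_t\ge\int_0^{S_T}q(s)\,ds\ge Wq_T-\tfrac12.$$

Averaging over each round's coin gives $-\Lambda=\mathbb E\sum_tq_t\big(f^*(\hat x_t)-f^*(\ell_t)\big)$. When $2\sum_tE_t\le W$, this sum is at least

$$\sum_tq_tG_t-2q_T\sum_tE_t\ge-\tfrac12.$$

It is always at least $-2T$. Hence $\Lambda\le1$.

The regret of $\hat x_t$ is at most $2E_t$, and that of $\ell_t$ is at most $2E_t+G_t$. So

$$R\le\mathbb E\sum_t\big(2E_t+(1-q_t)G_t\big).$$

The first part is at most $W+1$. The rounds with $q_t<1$ form an initial segment on which $S_t<W\log(2W)$, which bounds the second part. ∎

*Proof of Theorem 1.* Let $D$ be the relevant dimension. Apply Lemmas 1 and 2. For each $j$, apply Lemma 3 with $B_t=\{x:|\hat f_t(x)-f^*(x)|>4\alpha_j\}$. The total failure probability is at most $4J\delta=1/(4T)$.

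Outside the failure event, the counts at scale $j$ satisfy $N_j=\tilde O(D(\alpha_j/32)/\alpha_j^2)$. For scales with empty $\mathcal H_j$ this holds because $N_j\le T$. Taking $\gamma=\alpha_j/32$ in the definition of $\Phi_K$ then gives $\alpha_jN_j'=\tilde O(\Phi_K(D))$. Also,

$$E_t\le\frac1T+\sum_{j=2}^J8\alpha_j\mathbf 1\{E_t>4\alpha_j\}.$$

Hence $2\sum_tE_t$ is at most a deterministic quantity of order $\tilde O(\Phi_K(D))$. This quantity depends only on $\mathcal F,K,T$, and not on how candidates are chosen. Take it as $W$ and apply Lemma 4. ∎

### B.2 Lower Bound

**The instances.** Let $z_1,\dots,z_L$ be $\gamma$-shattered by functions $f_\xi$. The function $g_\xi=(f_\xi-f_{-\xi})/2$ belongs to $\mathcal F$ and satisfies $\xi_ug_\xi(z_u)\ge\gamma$. So the convex hull of the vectors $(g_\xi(z_u))_{u\le L}$ has support function at least $\gamma\|\cdot\|_1$, and it contains $[-\gamma,\gamma]^L$. For every $v$ in this cube we may therefore take $f^*(z_u)=v_u$.

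In each round, draw a user $u$ uniformly from $\{1,\dots,L\}$. Each candidate is $z_u$ with probability $\varepsilon\le1/2$ and is $z_0$ otherwise. Rewards take values in $\{\pm1\}$.

A round is *forced* if all candidates equal $z_u$, and *mixed* if both items appear. A round is mixed with probability at least $2\varepsilon(1-\varepsilon)\ge\varepsilon$.

**Lemma 5 (Two priors).** *Let $m\ge0$ be an integer, $a>0$ and $y=a/(32m^2+1)$. There are distributions $\nu_0$ on $[-a,-y]$ and $\nu_1$ on $[-a,-y]\cup\{y\}$ whose first $m$ moments agree, with $\nu_1(\{y\})\ge15/16$.*

*Proof.* For $m=0$, use point masses at $-a$ and $a$.

For $m\ge1$, map $[-a,-y]$ increasingly and affinely onto $[-1,1]$. The point $y$ maps to $s=1+1/(8m^2)$. Let $v_0,\dots,v_m$ be the preimages of $\cos(k\pi/m)$, and let $c_k$ be the Lagrange coefficients for evaluation at $y$. Then $Q(y)=\sum_kc_kQ(v_k)$ for every polynomial $Q$ of degree at most $m$. In particular $\sum_kc_k=1$.

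The sign of $c_k$ is $(-1)^k$, which is also the value of the Chebyshev polynomial $T_m$ at node $k$. Since $\operatorname{arcosh}(1+u)\le\sqrt{2u}$,

$$\sum_k|c_k|=T_m(s)=\cosh(m\operatorname{arcosh}s)\le\cosh(1/2).$$

Thus $Z=\sum_kc_k^+=1+\sum_kc_k^-$ is at most $(1+\cosh\frac12)/2<16/15$. Take

$$\nu_0=\frac1Z\sum_kc_k^+\delta_{v_k},\qquad\nu_1=\frac1Z\Big(\delta_y+\sum_kc_k^-\delta_{v_k}\Big).\qquad∎$$

*Proof of Theorem 2.* Set $m=\lceil\log_{10}L\rceil$, $\kappa=32m^2+1$, and

$$a=\frac\gamma{3200\kappa},\qquad y=\frac a\kappa,\qquad n=\Big\lfloor\frac1{100a^2}\Big\rfloor,\qquad\varepsilon=\min\Big\{\frac12,\Big(\frac{nL}{12T}\Big)^{1/K}\Big\}.$$

Then $n\ge1/(200a^2)=16/(\gamma y)\ge16A/y$. In particular $n/2\ge8\kappa\ge\log_2(8L)$.

The LLM gives score 0 to $z_0$ and score $-a$ to every other item. Under $\Pr_i$, the means $v_u$ are i.i.d. from $\nu_i$. An *override* is a mixed round in which the learner plays $z_u$. Let $\mathcal E$ be the event that there are at most $8A/y$ overrides and that each user has at most $n/2$ forced rounds.

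**When the LLM is right.** Under $\Pr_0$ its pick is always optimal. If $L=1$, its scores are also exact. Each override costs at least $y$, so the hypothesis and Markov's inequality show that the first condition of $\mathcal E$ fails with probability at most $1/8$.

A user's number of forced rounds is binomial with mean at most $n/12$. By the Chernoff bound it exceeds $n/2$ with probability at most $2^{-n/2}\le1/(8L)$. Hence $\Pr_0(\mathcal E)\ge3/4$.

**Changing the prior.** Generate the rewards of each item in advance, as a stack. Relative to the uniform law on $\{\pm1\}^n$, the first $n$ entries of the stack of $z_u$ have density

$$\xi\mapsto\mathbb E_{\nu_i}\prod_{k\le n}(1+v\xi_k).$$

Expand the product in the orthonormal monomials. For the two priors, the coefficients of degree $k\le m$ agree, and those of degree $k>m$ differ by at most $2a^k$. By Cauchy–Schwarz, the total variation distance is at most

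$$\Big(\sum_{k>m}\binom nka^{2k}\Big)^{1/2}\le\Big(\sum_{k>m}100^{-k}\Big)^{1/2}=\frac{10^{-m}}{\sqrt{99}}\le\frac1{8L}.$$

We can therefore couple the two experiments so that the first $n$ entries of all $L$ stacks agree with probability at least $7/8$. The lists, the neutral rewards and the learner's randomness are shared.

On $\mathcal E$, each of the $L$ stacks is read at most $n/2+8A/y\le n$ times. So if the entries agree and $\mathcal E$ occurs in the first experiment, the two runs coincide. Hence $\Pr_1(\mathcal E)\ge5/8$.

**When the LLM is wrong.** Let $M$ be the number of mixed rounds. It is binomial with mean $\mu\ge\varepsilon T$. Let $M'$ count the mixed rounds whose user has $v_u=y$. The lists are independent of $v$, so $\mathbb E_1(M-M')\le\mu/16$. Also $\mathbb E(\mu-M)_+\le\sqrt\mu/2$. If $\mu\ge16$, then

$$\mathbb E_1[M'\mathbf 1_{\mathcal E}]\ge\frac{5\mu}8-\frac{\sqrt\mu}2-\frac\mu{16}\ge\frac{7\mu}{16}.$$

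The regret of a run is nonnegative, and on $\mathcal E$ it is at least $yM'-8A$. So for some $v$,

$$R\ge\tfrac7{16}\,y\varepsilon T-8A.$$

If $\mu<16$, the right side is negative and the inequality is trivial.

Finally, $y=\gamma/(3200\kappa^2)$, $\kappa\le C\log^2(2L)$ and $n/12\ge\gamma^{-2}$. Substituting these gives the theorem. ∎

### B.3 Minimax Rates

*Proof of Corollary 1.* When $\ell_t$ is always optimal, $R=\Lambda$. So safe learners satisfy the hypothesis of Theorem 2 with $A=1$. Take $L=\min\{\mathrm{fat}(\gamma),T\}$ and optimize over $\gamma$. The term $-8$ is absorbed for $T\ge C$, because $\Phi_K\ge\sqrt T$. Theorem 1 gives the matching upper bound.

For the lower bound without safety, use the instances of Appendix B.2 with the same $L$ and $\varepsilon=1/2$. Draw $v$ uniformly from $\{\pm a\}^L$, where $a=\min\{\gamma,\sqrt{L/T}/4\}$. Flipping one coordinate changes the law of the history by KL divergence at most $4a^2T/L\le1/4$. By Pinsker's inequality, the learner errs in a mixed round with probability at least $1/4$. Hence $R\ge aT/8$, and optimizing over $\gamma$ gives $\Phi_2/32$.

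For the upper bound without safety, put $\gamma_0=2\Phi_2/T$. We may assume $\gamma_0\le1/256$, since otherwise $R\le2T$ suffices. The definition of $\Phi_2$ gives $\mathrm{fat}(\gamma_0)\le\Phi_2^2/T$. Applying Lemmas 1 and 2 at the scales $\alpha_j\ge32\gamma_0$ yields

$$\mathbb E\sum_t\big(\hat f_t(x_t)-f^*(x_t)\big)^2=\tilde O\big(\mathrm{fat}(\gamma_0)+T\gamma_0^2\big)=\tilde O(\Phi_2^2/T).$$

Inverse-gap weighting with parameter $\eta$ has expected regret at most $2K/\eta+\frac\eta4\mathbb E(\hat f_t(x_t)-f^*(x_t))^2$ in each round (Foster & Rakhlin, 2020). Tuning $\eta$ gives $R=\tilde O(\sqrt K\,\Phi_2)$. ∎

**Dimensions in the table.** A shattered tree of depth $n$ yields $2^n$ functions that are pairwise at least $2\gamma$ apart in sup-norm. For the linear class, a volume argument then gives $\mathrm{sfat}(\gamma)\le d\log_2(1+1/\gamma)$. Averaging over a random path gives $n\gamma\le\mathbb E\|\sum_k\xi_kz_k\|_2\le\sqrt n$, so $\mathrm{sfat}(\gamma)\le\gamma^{-2}$ as well. Basis vectors give $\mathrm{fat}(\gamma)\ge\min\{d,\lfloor\gamma^{-2}\rfloor\}$.

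Up to logarithms, the supremum in $\Phi_K$ is therefore attained at $\gamma\asymp\max\{d^{-1/2},T^{-1/4}\}$ for $K\le4$, and at $\gamma=1/2$ for $K\ge4$.

For the Lipschitz class, disjoint bumps give $\mathrm{fat}(\gamma)\gtrsim\gamma^{-p}$. Its sup-norm entropy is $O(\gamma^{-p})$ (Kolmogorov & Tikhomirov, 1959), so $\mathrm{sfat}(\gamma)\lesssim\gamma^{-p}$.

### B.4 Clipping and the Frontier

Let $\bar w_t=\min\{1,w_t\}$ and $\Gamma=2\beta^2d\log(1+T/d)$, so that $1\le\Gamma=\tilde O(d^2)$. We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11):

- With probability at least $1-1/(4T)$, all the intervals contain the true means. We then call them *valid*.
- On every run, $\sum_t\bar w_t(x_t)^2\le\Gamma$.

By the second result, at most $\Gamma/u^2$ rounds have $\bar w_t(x_t)>u$. For $\tau\le1$, apply Lemma 3 to $B_t=\{x:\bar w_t(x)>u\}$ at each level $u=\tau2^{-j}$, $1\le j\le J$. Since $u^{1-2/K}$ is nondecreasing in $u$, summing over the levels gives

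$$\mathbb E\sum_t\min\big\{\tau,\max_i\bar w_t(x_{t,i})\big\}=\tilde O\big(\tau^{1-2/K}\Gamma^{1/K}T^{1-1/K}\big).\tag{1}$$

The bound extends to $\tau>1$, because the left side is then constant in $\tau$.

*Proof of Theorem 3.* When the intervals are valid, each clipped score is within $2w_t$ of the true mean. A round's regret is then at most $4\max_i\bar w_t(x_{t,i})$. The upper bound follows from (1) with $\tau=1$ and from $R\le2T$.

For the lower bound, use the lists of Appendix B.2 with $L=d-1$, $z_0=0$ and $z_u=(e_u+e_d)/\sqrt2$. Take $\theta=e_d$ and noiseless rewards, so that $\|\hat\theta_t\|_2\le1$. The LLM gives score 0 to $z_0$ and score $-1$ to the other items.

If $z_u$ has been played $n_u$ times, Cauchy–Schwarz gives

$$\|z_u\|^2_{V_t^{-1}}\ge\frac{(z_u^\top e_u)^2}{e_u^\top V_te_u}=\frac1{2+n_u}.$$

While $n_u<\beta^2-2$, we have $w_t(z_u)>1$ and hence $\mathrm{LCB}_t(z_u)<0$. The clipped score of $z_u$ is then negative, so it is played only in forced rounds. Choose

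$$\varepsilon=\min\Big\{\frac12,\Big(\frac{L(\beta^2-2)}{2T}\Big)^{1/K}\Big\}.$$

By Markov's inequality, in any round the current user has had fewer than $\beta^2-2$ forced rounds with probability at least $1/2$. Hence $R\ge\varepsilon T/(2\sqrt2)$. The claim follows from $\beta^2-2\ge\min\{d,T\}\log2$. ∎

*Proof of Theorem 4.* Set $\tau=4\Gamma/A$, and let $u_t$ maximize $\mathrm{UCB}_t$ over the candidates. Play $u_t$ if $\bar w_t(u_t)>\tau$ or $\mathrm{LCB}_t(u_t)>\mathrm{UCB}_t(\ell_t)$. Otherwise play $\ell_t$.

Suppose the intervals are valid. Playing $u_t$ has regret at most $2\bar w_t(u_t)$. The rounds with $\bar w_t(u_t)>\tau$ therefore cost at most $2\Gamma/\tau=A/2$ in total. Every other override improves on $\ell_t$. Invalid intervals add at most $1/2$ in expectation, so the learner is $A$-safe.

If the intervals are valid and neither condition holds, the regret of the round is at most

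$$\mathrm{UCB}_t(u_t)-\mathrm{LCB}_t(\ell_t)\le2w_t(u_t)+2w_t(\ell_t),$$

and it is also at most 2. So every round has regret at most $2\bar w_t(x_t)+2\min\{\tau,\max_i\bar w_t(x_{t,i})\}$. By Cauchy–Schwarz and (1),

$$R\le2\sqrt{\Gamma T}+\tilde O\big((\Gamma T)^{1-1/K}A^{2/K-1}\big).$$

The second term dominates because $A\le\sqrt{\Gamma T}$.

For the lower bound, Theorem 2 with $L=1$ and $\gamma=1/(2A)$ gives

$$R\ge cA\,(T/A^2)^{1-1/K}-8A.$$

The last term is absorbed when $A/\sqrt T$ is below a sufficiently small constant. ∎
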